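\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ecl}{e_{\rm cl}}
\newcommand{\esub}{e_{\rm sub}}
\newcommand{\ecom}{e_{\rm com}}
\newcommand{\Jp}{J_{\rm pt}}
\newcommand{\Jc}{J_{\rm co}}

\title{On exact error curves for subspace clustering, identification and
completion of Gaussian data under missing entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the limiting optimal errors of clustering, subspace
identification and completion for Gaussian data on a union of $L$ random
$d$-dimensional subspaces of $\R^n$. Entries are sampled at random and carry
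Gaussian noise of variance $\sigma^2$. We let $d\to\infty$ with $d=o(n)$ and
$L$ fixed. On average a point is sampled at $\alpha d$ co-ordinates, and a
co-ordinate is sampled in $\beta d$ points of each subspace. For every
$\sigma>0$ the subspace and completion errors converge to explicit continuous
functions of $(\alpha,\beta,\sigma)$ that do not depend on $L$. For $L=1$
this proves, at all growing sublinear ranks, a formula for matrix completion
predicted by the replica method. The clustering error is discontinuous. It
tends to zero when $\alpha\beta>(1+\sigma^2)^2$, and, if $d=o(\sqrt n)$, to
the error of random guessing when $\alpha\beta<(1+\sigma^2)^2$. The same
clustering threshold holds without noise when
$\log n\ll d\ll\sqrt{n/\log n}$. The results concern the best possible
estimators, and we do not claim efficient ones.
\end{abstract}

\section{Introduction}

We study data from a union of subspaces (UoS) \cite{EV} of which only a
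random fraction of the entries is seen. One may ask to cluster the points, to
identify the subspaces, or to complete the data. Wang, Aeron and Aggarwal
\cite{WAA} plotted the three errors against the sampling rate for Gaussian
data, saw the clustering error vanish first, and proposed that the tasks are
ordered by difficulty. Their curves belong to particular algorithms. In this
paper we find the curves of the \emph{optimal} estimators for the same data
model, allowing noise, when the subspace dimension $d$ grows and is
small compared with the ambient dimension $n$.

Let a point have about $\alpha d$ observed entries, let a co-ordinate be
observed in about $\beta d$ points of each subspace, and let the number of
subspaces be fixed. For noise variance $\sigma^2>0$, let $(q,r)$ be the
largest solution in $[0,1)^2$ of
\begin{equation}\label{eq:fp0}
\frac{q}{1-q}=\frac{\beta r}{\sigma^2+1-qr},\qquad
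\frac{r}{1-r}=\frac{\alpha q}{\sigma^2+1-qr}.
\end{equation}
It is nonzero exactly when $\alpha\beta>(1+\sigma^2)^2$.
Theorem~\ref{thm:2} shows that the subspace error tends to $1-q$, that the
completion error tends to $1-qr$, and that the clustering error tends to
zero whenever $q>0$. Theorem~\ref{thm:3} shows that strictly below this
threshold, and for $d=o(\sqrt n)$, no clustering beats random guessing. In
that range, therefore, \emph{clustering becomes almost perfect at the very
sampling rate at which the other two tasks begin to be nontrivial}.

Earlier work on the UoS model gives sufficient conditions for specific
algorithms \cite{EBN,WAA,CJW,TV}, or conditions for exact identification of
generic noiseless data \cite{PN}. For one subspace and $N$ points, a
sampling rate of order $d/\sqrt{nN}$, up to logarithms, appears in
\cite{CLCPC}. Mixtures separated by their means are treated in \cite{Even}.
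In contrast to these results, we obtain the limiting errors themselves.

Equations \eqref{eq:fp0} are not new. For one subspace they are the replica
prediction of Kabashima et al.\ \cite{KKMSZ}, made for $d$ proportional to
$n$, where it is now thought to be inexact \cite{MKMZ}. The corresponding
spectral threshold at fixed rank is studied in \cite{SKZ,BCN}. The rigorous
error formulas of this type that we know of concern densely observed matrices
with a weak signal in each entry, and need fixed rank \cite{Miolane}, slowly
growing rank \cite{BKR}, or rotation invariance \cite{HK}. Here each observed
entry carries a signal of order one, sampling destroys rotation invariance,
and every $d\to\infty$ with $d=o(n)$ is allowed.

\section{Problem set-up}

Let $U^{(1)},\dots,U^{(L)}\in\R^{n\times d}$, with rows $u_k^{(\ell)}$, and
$a_1,\dots,a_N\in\R^d$ have independent standard Gaussian entries. Let
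$\mathbb S^{(\ell)}$ be the column span of $U^{(\ell)}$. The labels
$z_1,\dots,z_N$ are independent and uniform on $[L]$. The data and their
noisy versions are
\[
X_{kj}=\langle u_k^{(z_j)},a_j\rangle/\sqrt d,\qquad
y_{kj}=X_{kj}+\sigma W_{kj},
\]
with independent standard Gaussian $W_{kj}$. Each entry is sampled
independently with probability $p$, and $Y$ denotes the sampled positions
and values. All limits are taken with $\sigma$ fixed and
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \frac dn\to0,\qquad
\frac{pn}{d}\to\alpha\in(0,\infty),\qquad
\frac{pN}{Ld}\to\beta\in(0,\infty).
\end{equation}
Thus $p\to0$, and $N/L$ is of order $n$. The number $L$ is fixed unless we
say otherwise. The three errors are the following infima over all
estimators based on $Y$, where $\pi$ ranges over permutations of $[L]$:
\begin{align*}
\ecl&=\inf\ \E\min_\pi\frac1N\#\{j:\hat z_j\ne\pi(z_j)\},\\
\esub&=\inf\ \E\min_\pi\frac1{Ld}\sum_{\ell}
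 \|\sin\Theta(\hat{\mathbb S}^{(\pi(\ell))},\mathbb S^{(\ell)})\|_F^2,\\
\ecom&=\inf\ \frac1{nN}\E\|\hat X-X\|_F^2 .
\end{align*}
Each $\hat{\mathbb S}^{(\ell)}$ has dimension $d$. Note that $\esub$
averages over the principal angles, whereas \cite{WAA} reports the largest.

We write $\Delta=\sigma^2$. The operator, Frobenius and nuclear norms are
$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,C$ may
depend on the fixed parameters. We view the sampled entries as the edges of
a bipartite graph on co-ordinates $k$ and points $j$, and $\partial v$ is
the set of neighbors of a vertex $v$.

\subsection{The estimators}\label{sec:est}

Above the threshold, all three limits are attained by the following steps.
\begin{enumerate}
\item Complete the data by $\bar X=\E[X\mid Y]$.
\item Let $\Gamma$ be the projector onto the top $Ld$ right singular vectors
of $\bar X$, as in \cite{CK}. Among labelings whose classes all have at
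least $N/(2L)$ points, choose $\hat z$ minimizing the cut
$\sum_{\hat z_j\ne\hat z_{j'}}\Gamma_{jj'}^2$.
\item Let $\hat{\mathbb S}^{(\ell)}$ be spanned by the top $d$ left singular
vectors of the columns of $\bar X$ with $\hat z_j=\ell$.
\end{enumerate}

\section{Analysis of the estimators}

We consider three cases. Case I is an auxiliary problem with one subspace
and some side information. Case II removes the side information and allows
unknown labels. Case III treats clustering below the threshold.

\subsection{Case I}

Let $L=1$ and $A=[a_1,\dots,a_N]$. In addition to $Y$ we are given
$\mc S_\eps$, which consists of $\sqrt\eps\,U$ and $\sqrt\eps\,A$, each with
independent standard Gaussian noise added to its entries. For $\eps>0$ let
$(q_\eps,r_\eps)$ solve
\begin{equation}\label{eq:fp}
\frac{q}{1-q}=\eps+\frac{\beta r}{\Delta+1-qr},\qquad
\frac{r}{1-r}=\eps+\frac{\alpha q}{\Delta+1-qr}.
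\end{equation}
By Lemma~\ref{lem:fp} (see Appendix) the solution is unique, and it tends to
the largest solution of \eqref{eq:fp0} as $\eps\to0$.

\textbf{Notation}: Put
$\Sigma_q=\left(\begin{smallmatrix}1&q\\q&q\end{smallmatrix}\right)\otimes I_d$.
A random family $w_1,\dots,w_m\in\R^{2d}$ is \emph{$q$-isotropic} if
\begin{equation}\label{eq:iso}
\E\sup_{\|B\|\le1}\frac1{md}\sum_{i=1}^m
\left|w_i^\top Bw_i-\tr(B\Sigma_q)\right|\to0 .
\end{equation}
By Cauchy--Schwarz, this survives a perturbation of expected total squared
norm $o(md)$. By duality it implies
\begin{equation}\label{eq:subsets}
\E\max_{J\subseteq[m]}
\Big\|\frac1m\sum_{i\in J}w_iw_i^\top-\frac{|J|}m\Sigma_q\Big\|_*=o(d).
\end{equation}

\begin{theorem}\label{thm:1}
Assume \eqref{eq:regime}, $L=1$ and $\sigma,\eps>0$.
\begin{enumerate}
\item There are $P\in\R^{n\times d}$ and $Q\in\R^{N\times d}$ with
orthonormal columns, computed from $(Y,\mc S_\eps)$, whose rows make
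$(u_k,\sqrt{nq_\eps}P_k)_k$ a $q_\eps$-isotropic family and
$(a_j,\sqrt{Nr_\eps}Q_j)_j$ an $r_\eps$-isotropic family.
\item Given $(Y,\mc S_\eps)$, the minimum mean squared errors per entry of
$U$, $A$ and $X$ tend to $1-q_\eps$, $1-r_\eps$ and $1-q_\eps r_\eps$. The
last is attained by $X^\circ=\sqrt{q_\eps r_\eps nN/d}\;PQ^\top$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Suppose that $(a_j,\hat a_j)_j$ is $r$-isotropic, for some
$r\in[0,1)$. With $\tau=\Delta+1-r$, and $\tilde u_k$ the side information
on $u_k$, define the ridge estimate
\begin{equation}\label{eq:ridge}
\hat u_k=\Big(\tau(1+\eps)I+\frac1d\sum_{j\in\partial k}\hat a_j\hat a_j^\top\Big)^{-1}
\Big(\frac1{\sqrt d}\sum_{j\in\partial k}y_{kj}\hat a_j+\tau\sqrt\eps\,\tilde u_k\Big),
\end{equation}
replaced by zero if $|\hat u_k|^2>2d$. Let $f_\beta(r)$ be the solution $q$
of the first equation in \eqref{eq:fp}. Lemma~\ref{lem:step} shows that
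$(u_k,\hat u_k)_{k\in I}$ is $f_\beta(r)$-isotropic, provided $|I|\ge cn$
and the $\hat a_j$ were computed without the co-ordinates in $I$.

To arrange this, split the co-ordinates into $K$ nearly equal groups. For
each group, recursively estimate $A$ from the other groups, and then apply
\eqref{eq:ridge}. The recursive problem has parameters
$(\alpha(1-1/K),\beta)$, and is treated in the same way with points and
co-ordinates exchanged. Stop at a fixed depth with $\hat a_j=0$, which gives
a $0$-isotropic family by Step 4 of the proof of Lemma~\ref{lem:step}.

As $K\to\infty$, the resulting isotropy parameter tends to the corresponding
iterate of $q\leftarrow f_\beta(r)$, $r\leftarrow f_\alpha(q)$ from $r=0$.
These iterates converge to $(q_\eps,r_\eps)$ by Lemma~\ref{lem:fp}. Letting
the depth and $K$ grow slowly gives $\hat U$ such that $(u_k,\hat u_k)_k$ is
$q_\eps$-isotropic. Its polar factor $P$ satisfies
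\[
\E\|\hat U-\sqrt{nq_\eps}P\|_F^2\le\E\|\hat U^\top\hat U-nq_\eps I\|_*=o(nd)
\]
by \eqref{eq:subsets}, so $P$ has the required property. The construction
of $Q$ is symmetric.

\emph{Part 2, upper bounds.} By \eqref{eq:subsets}, the matrices
$P^\top U/\sqrt n$ and $AQ/\sqrt N$ are within $o(d)$ of $\sqrt{q_\eps}I$ and
$\sqrt{r_\eps}I$ in expected nuclear norm. Their operator norms have bounded
moments. Expanding the squares shows that $\sqrt{nq_\eps}P$,
$\sqrt{Nr_\eps}Q^\top$ and $X^\circ$ have the three stated errors.

\emph{Part 2, lower bounds.} We use an area argument in the manner of
\cite{MT,DM}. Let $Y_t$ be the data at sampling rate $tp$, for $t\in[0,2]$,
and put
\[
\psi_n(t,\eps)=I(U,A;Y_t\mid\mc S_\eps)/(pnN).
\]
Let $m_U,m_A$ be the minimum errors per entry of $U,A$. Let $m_X$ be the
minimum error for one entry $X_e$ when $y_e$ is withheld from $Y_t$, and
write $Y_t^{-e}$ for the remaining data. Withholding changes the error by at
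most $2p$. Differentiating in the sampling probability of each entry, and
using the fact that Gaussians maximize entropy at given variance, we get
\begin{equation}\label{eq:dt}
\partial_t\psi_n=I(X_e;y_e\mid Y_t^{-e},\mc S_\eps)
\le\tfrac12\log(1+m_X/\Delta).
\end{equation}
The derivative of mutual information in the signal-to-noise ratio of a
Gaussian channel is half the minimum squared error \cite{GSV}. Hence
\begin{equation}\label{eq:de}
\partial_\eps\psi_n=\frac{d}{2pN}\Big(m_U-\frac1{1+\eps}\Big)
+\frac{d}{2pn}\Big(m_A-\frac1{1+\eps}\Big).
\end{equation}

Now let $(q,r)$ solve \eqref{eq:fp} at $(t\alpha,t\beta,\eps)$, put
$\phi(x)=x-1-\log x$, and define
\[
\Psi(t,\eps)=\frac t2\log\Big(1+\frac{1-qr}{\Delta}\Big)
+\frac{\phi((1+\eps)(1-q))}{2\beta}+\frac{\phi((1+\eps)(1-r))}{2\alpha}.
\]
Equations \eqref{eq:fp} say that this expression is stationary in $(q,r)$.
So $\partial_t\Psi$ and $\partial_\eps\Psi$ are the limiting right sides of
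\eqref{eq:dt} and \eqref{eq:de}, with $1-qr$, $1-q$, $1-r$ in place of
$m_X,m_U,m_A$. Also $\Psi(0,\eps)=\psi_n(0,\eps)=0$, and
$\Psi(2,\eps')\to0$ as $\eps'\to\infty$.

Integrate along the path $(0,\eps)\to(t_1,\eps)\to(t_1,\eps')$, with
$t_1\le2$. By the upper bounds and dominated convergence, the positive part
of each term's excess over the corresponding term for $\Psi$ has integral
$o(1)$. Suppose that at $(1,\eps)$ one of $m_X,m_U,m_A$ stays below its
claimed limit by a constant, along a subsequence. These errors decrease in
$t$ and $\eps$, and the claimed limits are continuous. So the deficit
persists on a fixed interval of the path, if we take $t_1=2$ for $m_X$ and
$t_1=1$ otherwise. Along the subsequence,
\[
0\le\psi_n(t_1,\eps')\le\Psi(t_1,\eps')-c+o(1),
\]
with $c>0$ independent of $\eps'\ge\eps+1$. Since
$\Psi(t_1,\eps')\le\Psi(2,\eps')\to0$, this is a contradiction.
\end{proof}

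\subsection{Case II}

We return to the original problem, with unknown labels and no side
information.

\begin{theorem}\label{thm:2}
Assume \eqref{eq:regime}, $L$ fixed and $\sigma>0$. Let $(q,r)$ be the
largest solution of \eqref{eq:fp0}. Then
\[
\ecom\to1-qr,\qquad \esub\to1-q,
\]
and $\ecl\to0$ if $\alpha\beta>(1+\sigma^2)^2$. The limit of $\ecom$ also
holds when $L$ grows with $\log L=o(d)$.
\end{theorem}

\begin{proof}
Let $\mc S$ consist of the labels and of side information of strength $\eps$
on all $U^{(\ell)}$ and $a_j$. Given the labels, the problem splits into $L$
independent copies of Case I, each with $(1+o_P(1))N/L$ points.

\emph{Step 1: completion.} By Theorem~\ref{thm:1}, the minimum error given
$(Y,\mc S)$ tends to $1-q_\eps r_\eps$. Letting $\eps\to0$ gives
$\liminf\ecom\ge1-qr$.

For the upper bound we show that $\mc S$ hardly helps to predict a new
entry. By data processing,
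\[
pnN\int_0^1I(\mc S;y_e\mid Y_t^{-e})\,dt=I(\mc S;Y)
\le N\log L+\tfrac12(Ln+N)d\log(1+\eps).
\]
The right side is at most $C(\eps+d^{-1}\log L)\,pnN$, with $C$ independent
of $L$. So, given $\delta\in(0,1)$, some $t\in[1-\delta,1]$ has
$I(\mc S;y_e\mid Y_t^{-e})\le C\eps/\delta+o(1)$.

For two laws $\mu,\nu$ on $\R$, Cauchy--Schwarz gives
\[
(\E_\mu y-\E_\nu y)^2\le2H^2(\E_\mu y^2+\E_\nu y^2),\qquad
H^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\min\{2,\KL(\mu\|\nu)\}.
\]
Apply this to the laws of $y_e$ given $(Y_t^{-e},\mc S)$ and given
$Y_t^{-e}$. Since $\E y_e^4\le C$, removing $\mc S$ raises the minimum error
for $X_e$ by at most $C\sqrt{\eps/\delta}+o(1)$. By monotonicity in $t$,
\[
\limsup\ecom\le1-q_\eps r_\eps\big|_{((1-\delta)\alpha,(1-\delta)\beta)}
+C\sqrt{\eps/\delta}.
\]
Let $\eps\to0$ and then $\delta\to0$. The only property of $L$ used so far is
$\log L=o(d)$.

\emph{Step 2: the posterior mean is nearly a union of subspaces.} Assume
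$\alpha\beta>(1+\Delta)^2$, so that $q,r>0$. Let $\eps\to0$ slowly enough
that the conclusions of Theorem~\ref{thm:1} hold with $(q,r)$. We obtain
$P_\ell,Q_\ell$ for each cluster, and extend $Q_\ell$ by zero rows to all
$N$ points. Put
\[
P=[P_1,\dots,P_L],\quad Q=[Q_1,\dots,Q_L],\quad
\kappa=\sqrt{qr\,nN/(Ld)} .
\]
The estimators $\kappa PQ^\top$, $\bar X$ and $\E[X\mid Y,\mc S]$ all have
limiting error $1-qr$. By Pythagoras the first two are close to the third,
so
\begin{equation}\label{eq:close}
\|\bar X/\kappa-PQ^\top\|_F=o_P(\sqrt d).
\end{equation}

In each cluster we may apply an independent random signed permutation to the
co-ordinates before estimating, and undo it afterwards. This preserves
\eqref{eq:iso} and makes $\E P_\ell P_\ell^\top=(d/n)I$. The clusters are
independent given the labels, so $\E\|P_\ell^\top P_{\ell'}\|_F^2=d^2/n=o(d)$
for $\ell\ne\ell'$. Hence $P$ is within $o_P(\sqrt d)$ of a matrix with
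orthonormal columns. Since $\bar X\Gamma$ is a best rank-$Ld$ approximation
of $\bar X$, equation \eqref{eq:close} gives
$\|Q^\top(I-\Gamma)\|_F=o_P(\sqrt d)$. Therefore
\begin{equation}\label{eq:aff}
\|\Gamma-QQ^\top\|_F=o_P(\sqrt d),\qquad
\sum_{j,j'}\left|\Gamma_{jj'}^2-(QQ^\top)_{jj'}^2\right|=o_P(d).
\end{equation}

\emph{Step 3: clustering.} The matrix $QQ^\top$ vanishes between different
clusters. By \eqref{eq:aff} the true labeling has cut $o_P(d)$. It meets the
size constraint with probability tending to one, so $\hat z$ has cut
$o_P(d)$ too.

For a subset $J$ of cluster $\ell$, which has $N_\ell$ points, let
$M_J\preceq I$ be the sum of the outer products of the rows of $Q_\ell$ in
$J$. By \eqref{eq:subsets}, $\|M_J-(|J|/N_\ell)I\|_*=o_P(d)$ uniformly in
$J$. Thus, uniformly in subsets $J,J'$ of the cluster,
\[
\sum_{j\in J,\,j'\in J'}(QQ^\top)_{jj'}^2=\tr(M_JM_{J'})
=d\,\frac{|J||J'|}{N_\ell^2}+o_P(d).
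\]
So all but $o_P(N)$ points of each true cluster lie in a single class of
$\hat z$. Every class has at least $N/(2L)$ points, so this correspondence
is a bijection. Hence $\ecl\to0$.

\emph{Step 4: identification, upper bound.} There is nothing to prove if
$q=0$. Otherwise, by \eqref{eq:subsets}, the misclustered rows of $Q$ have
total squared norm $o_P(d)$. So the part of $\bar X/\kappa$ in the class
matched to $\ell$ is within $o_P(\sqrt d)$ of $P_\ell Q_\ell^\top$. As in
Step 2, the projector onto the estimated subspace is within $o_P(\sqrt d)$ of
$P_\ell P_\ell^\top$. Finally
$\|P_\ell^\top U^{(\ell)}\|_F^2/(nd)\to q$ and
$\|U^{(\ell)\top}U^{(\ell)}/n-I\|\to0$ in probability. Hence
$\limsup\esub\le1-q$.

\emph{Step 5: identification, lower bound.} Fix $\eps>0$. Let $V$ be the
posterior covariance of all entries of the $U^{(\ell)}$ and $a_j$, given
$(Y,\mc S)$. For a Gaussian channel,
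$\partial_\eps\E\tr V=-\E\|V\|_F^2$ \cite{PP}. So at some strength in
$[\eps,2\eps]$ we have $\E\|V\|_F^2\le Cnd/\eps$. Let $\bar U^{(\ell)}$ be
the posterior mean at that strength, and $V_\ell$ the block of $V$ belonging
to $U^{(\ell)}$. For any rank-$d$ projector $\hat\Pi$ computed from $Y$,
\[
\E\|\hat\Pi(U^{(\ell)}-\bar U^{(\ell)})\|_F^2
=\E\langle\hat\Pi\otimes I_d,V_\ell\rangle\le d\sqrt{Cnd/\eps}=o(nd).
\]
Theorem~\ref{thm:1} gives
$\E\|\bar U^{(\ell)}\|_F^2\le(q_{2\eps}+o(1))nd$. So any $L$ such projectors
satisfy
\[
\E\max_i\|\hat\Pi_iU^{(\ell)}\|_F^2\le(q_{2\eps}+o(1))nd .
\]
Hence $\liminf\esub\ge1-q_{2\eps}$. Let $\eps\to0$.
\end{proof}

\textbf{Implications of Theorem \ref{thm:2}}:
\begin{enumerate}
\item Not knowing the labels costs nothing in the limit. For completion this
remains true for any $L=e^{o(d)}$, including cases with $Ld>n$, where $X$ has
full rank.
\item Just above the threshold, the clustering error tends to $0$ while the
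other two limits are arbitrarily close to $1$. Also, $\alpha$ may be below
$1$ if $\beta$ is large. Points can then be clustered from fewer than $d$
entries, a range not covered by the conditions of \cite{WAA}.
\item As $\sigma\downarrow0$, the limits $1-q$ and $1-qr$ tend to zero if and
only if $1/\alpha+1/\beta\le1$ (Lemma~\ref{lem:fp}). This is the condition
that there be as many samples as parameters.
\item One can always add noise to noiseless data. So for $\sigma=0$ we get
$\ecl\to0$ when $\alpha\beta>1$, and $\esub,\ecom\to0$ when
$1/\alpha+1/\beta\le1$.
\item A single Gaussian subspace of dimension $Ld$ has parameters
$(\alpha/L,\beta)$. So for $1<\alpha\beta/(1+\sigma^2)^2<L$ the union can be
clustered, although a Gaussian product matrix of the same rank cannot be
predicted better than by zero.
\end{enumerate}

\subsection{Case III}

Theorem~\ref{thm:2} does not rule out clustering below the threshold. It
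controls information up to $o(d)$ nats per point, and a label is only
$\log L$ nats. We need a finer argument.

\begin{theorem}\label{thm:3}
Assume \eqref{eq:regime}, $L\ge2$ fixed and $\alpha\beta<(1+\sigma^2)^2$.
Suppose that either
\begin{enumerate}
\item $\sigma>0$ and $d^2=o(n)$, or
\item $\sigma=0$, $\log n=o(d)$ and $d^2\log n=o(n)$.
\end{enumerate}
Then $\ecl\to1-1/L$, the error of random guessing.
\end{theorem}

\begin{proof}
The argument resembles the decay of information on a tree \cite{EKPS}, but
the sampling graph need not be locally a tree.

\emph{Step 0: the noiseless case.} If $\sigma=0$ then $\alpha<1$ or
$\beta<1$. Suppose $\alpha<1$, and condition on the labels, the sampled
positions and the $U^{(\ell)}$. The observed columns are then independent
centered Gaussians. By the standard bound on the smallest singular value of
a Gaussian matrix, their covariances are all at least $cI$, except with
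probability $CNe^{-cd}\to0$. Adding noise of variance $1/n$ then changes the
law by $O(pnN/n^2)=o(1)$ in relative entropy. If $\beta<1$, condition on the
$a_j$ instead and use the rows within each cluster. So in the noiseless case
we may take $\Delta=1/n$.

Put $\rho=1/(1+\sigma^2)$ and $\Lambda=\log(2+1/\Delta)$. In both cases
$\rho^2\alpha\beta<1$, $\Lambda d^2/n\to0$ and $\Lambda=O(d)$.

\emph{Step 1: an information inequality.} The hidden variables at the
vertices are $\theta_k=(u_k^{(\ell)})_\ell$ and $\theta_j=(z_j,a_j)$. For a
fixed set $\Pi$ of vertices let $\mc D_\Pi=(Y,\theta_\Pi)$. Let $\mc D^v_\Pi$
be the same with the sampled positions and values at $v$ removed. Let
$\mc H$ consist of one function of each $\theta_v$, and define
\[
\Jp(T)=\max I(\theta_j;\mc D_\Pi\mid\mc H),\qquad
\Jc(T)=\frac1L\max I(\theta_k;\mc D_\Pi\mid\mc H).
\]
The maxima are over $|\Pi|\le T$ and over points $j$, or co-ordinates $k$,
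outside $\Pi$.

For any $\mc H$-measurable laws $R_{vw}$ and any $v\notin\Pi$, we claim that
\begin{equation}\label{eq:cav}
I(\theta_v;\mc D_\Pi\mid\mc H)\le\E\sum_{w\in\partial v}\delta_{vw},\qquad
\delta_{vw}=\E\KL\big(\mathrm{law}(y_{vw}\mid\theta_v,\mc C,\mc H)\,\|\,R_{vw}\big).
\end{equation}
Here $\mc C=\mc D^v_{\Pi\cup(\partial v\setminus w)}$, and $\delta_{vw}$ is
computed with $\partial v$ fixed. Indeed, given $\mc H$, the variable
$\theta_v$ is independent of $(\mc D_\Pi^v,\partial v)$. So the left side is
at most the expected divergence of the law of $(y_{vw})_{w\in\partial v}$,
given $(\theta_v,\mc D^v_\Pi,\partial v,\mc H)$, from $\prod_wR_{vw}$. Apply
the chain rule. By convexity, conditioning further on the hidden variables
of the other neighbors can only increase each term, and it makes the earlier
entries irrelevant. This proves \eqref{eq:cav}.

Both choices of $R_{vw}$ below satisfy $\delta_{vw}\le\Lambda$, as one sees
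by conditioning on $X_{vw}$. Fix $C_0>2(\alpha+L\beta)$, and call a term of
\eqref{eq:cav} \emph{regular} if $w\notin\Pi$ and $|\partial v|\le C_0d$. The
other terms contribute at most $C\Lambda(pT+e^{-cd})$. The set $\partial v$
is independent of the rest of the model. So in a regular term
$I(\theta_w;\mc C\mid\mc H)$ is at most $\Jp(T')$ if $w$ is a point, and at
most $L\Jc(T')$ if $w$ is a co-ordinate, where $T'=T+C_0d$.

\emph{Step 2: the directions cannot be learned.} Let $\mc H=\mc H_1$ consist
of all labels and all norms $|u_k^{(\ell)}|$, $|a_j|$. Put
$s=|u_k^{(z_j)}|^2|a_j|^2/d^2$. Take for $R_{kj}$ the law $\mu_s$ of $y_{kj}$
given $\mc H_1$.

The event $s>1+d^{-1/4}$ contributes at most $C\Lambda e^{-c\sqrt d}$ to
$\delta_{vw}$. On its complement we apply Lemma~\ref{lem:sphere}. A regular
term then satisfies
\begin{equation}\label{eq:edge1}
\delta_{vw}\le\frac{\rho+o(1)}d\,I(\omega;\mc C\mid\mc H_1)+C\Lambda e^{-c\sqrt d},
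\end{equation}
where $\omega$ is the direction at $w$ that enters $y_{vw}$. If $w$ is a
co-ordinate, $\omega$ is a uniformly chosen one of $L$ independent
directions, so $I(\omega;\mc C\mid\mc H_1)\le\Jc(T')$. Therefore, uniformly
in $T$,
\begin{align*}
\Jp(T)&\le(\rho\alpha+o(1))\Jc(T')+C\Lambda(pT+e^{-c\sqrt d}),\\
\Jc(T)&\le(\rho\beta+o(1))\Jp(T')+C\Lambda(pT+e^{-c\sqrt d}).
\end{align*}
Both quantities are at most $Cd\Lambda$ for every $T$, and
$\rho^2\alpha\beta<1$. Iterating indefinitely gives, for $T=O(d)$,
\[
\Jp(T)+\Jc(T)=O\big(\Lambda(d^2/n+e^{-c\sqrt d})\big)=o(1).
\]
By \eqref{eq:edge1}, regular terms with $T=O(d)$ satisfy
\begin{equation}\label{eq:nodir}
\E\KL\big(\mathrm{law}(y_{vw}\mid\theta_v,\mc C,\mc H_1)\,\|\,\mu_s\big)=o(1/d).
\end{equation}

\emph{Step 3: the information carried by the norms.} The labels also affect
the variances of the entries, and this must be controlled separately. Let
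$\mc H=\mc H_2$ consist of the norms $|a_j|$ and the sums
$\sum_\ell|u_k^{(\ell)}|^2$. Put
\[
\bar s=\frac{|a_j|^2}{Ld^2}\sum_\ell|u_k^{(\ell)}|^2,\qquad
\gamma_k^\ell=\sqrt{\frac d2}\Big(\frac{L|u_k^{(\ell)}|^2}{\sum_{i}|u_k^{(i)}|^2}-1\Big),
\]
and take $R_{kj}=N(0,\bar s+\Delta)$. The vector $\gamma_k\in\R^L$ is a
centered and scaled Dirichlet vector, independent of $\mc H_2$. It tends to
$N(0,I-\mathbf1\mathbf1^\top/L)$ together with its moment generating
function. Let $\xi$ be $(s-\bar s)/(\bar s+\Delta)$ clipped to
$[-0.1,0.1]$. Then
\[
\E\big(\xi-\rho\sqrt{2/d}\,\gamma_k^{z_j}\big)^2=o(1/d),\qquad
\E|\xi|^3=O(d^{-3/2}).
\]

The variational formula for relative entropy gives, for $t>0$,
\begin{equation}\label{eq:tri}
\KL(\mu\|R)\le(1+1/t)\KL(\mu\|\tilde\mu)
+\frac1t\log\E_R\Big(\frac{d\tilde\mu}{dR}\Big)^{1+t}.
\end{equation}
In a regular term with $T=O(d)$, let $\mu$ be the law of $y_{vw}$ given
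$\mc G=(\theta_v,\mc C,\mc H_2)$. Let $\tilde\mu$ be the conditional mixture,
given $\mc G$, of the laws $N(0,(\bar s+\Delta)(1+\xi))$. We claim that
$\E\KL(\mu\|\tilde\mu)=o(1/d)$.

By joint convexity it suffices to prove this after conditioning on $\mc H_1$
as well. The event that $\xi$ is clipped contributes at most
$C\Lambda e^{-cd}$. On its complement use \eqref{eq:tri} with $t=1$ and
intermediate law $\mu_s$, together with \eqref{eq:nodir} and
$\chi^2(\mu_s\|N(0,s+\Delta))=O(d^{-2})$. For the last bound, note that the
density of a co-ordinate on the sphere of radius $\sqrt d$, divided by the
standard Gaussian density, is bounded, and equals $1+O((1+x^4)/d)$ for
$|x|\le d^{1/4}$. Adding noise only decreases $\chi^2$. This proves the claim.

The density of $N(0,1+\xi)$ relative to $N(0,1)$ is
$1+\xi(y^2-1)/2+O(\xi^2)$ in $L^3$. So $x=d\tilde\mu/dR-1$ satisfies
\[
\E_Rx=0,\qquad
\E_Rx^2=\tfrac12\E[\xi\mid\mc G]^2+O(\E[|\xi|^3\mid\mc G]),\qquad
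\E_R|x|^3=O(\E[|\xi|^3\mid\mc G]).
\]
Apply \eqref{eq:tri} with $t=1/3$, and use
$(1+x)^{4/3}\le1+\frac43x+\frac29x^2+C|x|^3$. We obtain
\begin{equation}\label{eq:edge2}
\delta_{vw}\le\frac{2\rho^2}{3d}\,
\E\big(\E[\gamma_k^{z_j}\mid\mc G]\big)^2+o(1/d).
\end{equation}
In particular $\Jp(T)$ and $\Jc(T)$, now taken with $\mc H_2$, are at most
$C+o(1)$ for $T=O(d)$.

Suppose $v=k$, and let $\nu$ be the law of $z_j$ given $(\mc C,\mc H_2)$. It
is independent of $\gamma_k$. So the expectation in \eqref{eq:edge2} is
$\E|\nu-\mathbf1/L|^2+o(1)$. Since
$|\nu-\mathbf1/L|^2\le\frac12\|\nu-\mathbf1/L\|_1^2$, Pinsker's inequality
bounds it by $\Jp(T')+o(1)$.

Suppose $v=j$. The expectation is then $\E|\hat\gamma|^2/L$, where
$\hat\gamma=\E[\gamma_k\mid\mc C,\mc H_2]$. Use the variational formula with
the test function
$\langle\hat\gamma,\gamma_k\rangle\mathbf1\{|\hat\gamma|\le M\}$. It gives
\[
I(\theta_k;\mc C\mid\mc H_2)\ge
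\tfrac12\E|\hat\gamma|^2\mathbf1\{|\hat\gamma|\le M\}-o(1).
\]
As $\E|\hat\gamma|^4\le C$, we may let $M\to\infty$, and the expectation in
\eqref{eq:edge2} is at most $2\Jc(T')+o(1)$.

Summing in \eqref{eq:cav}, we have for $T=O(d)$
\[
\Jp(T)\le\tfrac43\rho^2\alpha\,\Jc(T')+o(1),\qquad
\Jc(T)\le\tfrac23\rho^2\beta\,\Jp(T')+o(1).
\]
The product of the two factors is less than $8/9$. Iterating an arbitrarily
large fixed number of times gives $\Jp(d)\to0$.

\emph{Step 4: conclusion.} Given any estimator $\hat z$, reveal the labels
of $d$ random points, and permute the names of the classes to agree best on
them. By Hoeffding's inequality this permutation is within $o_P(1)$ of
optimal on all points. So the label of a further random point is guessed
correctly with probability at least the expected best agreement of $\hat z$,
minus $o(1)$. That label is independent of $\mc H_2$, and $\Jp(d)\to0$. By
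Pinsker's inequality the probability is at most $1/L+o(1)$. Thus
$\liminf\ecl\ge1-1/L$. The reverse inequality holds by averaging over $\pi$.
\end{proof}

\textbf{Implications of Theorem \ref{thm:3}}:
\begin{enumerate}
\item With $N_0=N/L$ points per subspace and $d$ in the stated range, the
sharp sampling threshold for clustering is $p=(1+\sigma^2)d/\sqrt{nN_0}$. On
either side of it there is no regime of partial clustering.
\item In the limit of small noise, the other two errors vanish only from
$p=d(n+N_0)/(nN_0)$ on. The ratio of the two rates is
$(n+N_0)/\sqrt{nN_0}\ge2$. This quantifies the ordering proposed in
\cite{WAA}: clustering needs at most half as many samples.
\end{enumerate}

\section{Numerical Results}

When $N/L=n$ we have $\alpha=\beta$, and \eqref{eq:fp0} gives
\[
q=r=\tfrac12\max\Big\{0,\ \alpha-\sqrt{(\alpha-2)^2+4\sigma^2}\Big\}.
\]
The table evaluates the resulting limits for $L=3$ and $d=o(\sqrt n)$. The
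entries are values of the formulas, not simulations.
\begin{center}
\begin{tabular}{c|ccc|ccc}
&\multicolumn{3}{c|}{$\sigma\downarrow0$}&\multicolumn{3}{c}{$\sigma=0.5$}\\
$\alpha$&$\ecl$&$\esub$&$\ecom$&$\ecl$&$\esub$&$\ecom$\\\hline
0.9&2/3&1&1&2/3&1&1\\
1.1&0&0.9&0.99&2/3&1&1\\
1.5&0&0.5&0.75&0&0.809&0.964\\
2&0&0&0&0&0.5&0.75\\
3&0&0&0&0&0.207&0.371
\end{tabular}
\end{center}

\section{Conclusions}

For the Gaussian UoS model in the regime \eqref{eq:regime}, we found the
limiting subspace and completion errors at every positive noise level, and
the sharp clustering threshold for $d$ in the ranges of
Theorem~\ref{thm:3}. Several questions remain. At $\sigma=0$ exactly, our
curves for $\esub$ and $\ecom$ are proved only as upper bounds. We make no
claim about clustering at the threshold, or below it when $d$ is of order
$\sqrt n$ or larger. Finally, we do not know whether a polynomial-time
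algorithm can attain these limits. The range
$1<\alpha\beta/(1+\sigma^2)^2<L$ is a natural place to look for a
computational gap.

\section{Appendix}

\begin{lemma}\label{lem:fp}
Let $\Delta>0$ and $\alpha,\beta,\eps\ge0$.
\begin{enumerate}
\item System \eqref{eq:fp} has a largest solution in $[0,1)^2$, which is
continuous in $(\alpha,\beta,\eps)$.
\item For $\eps>0$ the solution is unique and continuously differentiable.
It is the limit of the iteration $q\leftarrow f_\beta(r)$,
$r\leftarrow f_\alpha(q)$ from $r=0$.
\item For $\eps=0$ and $\alpha,\beta>0$, the largest solution is nonzero if
and only if $\alpha\beta>(1+\Delta)^2$. As $\Delta\downarrow0$ it tends to
$(1,1)$ if $1/\alpha+1/\beta\le1$, and to a point of $[0,1)^2$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
In the variables $x=q/(1-q)$ and $y=r/(1-r)$ the system reads
$(x,y)=\Phi(x,y)$, where
\[
\Phi_1(x,y)=\eps+\frac{\beta y}{1+\Delta(1+y)+y/(1+x)}
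\]
and $\Phi_2$ is symmetric. The map $\Phi$ is bounded and increasing, so it
has a largest fixed point. At a positive fixed point,
$\Phi(\lambda x,\lambda y)<\lambda(x,y)$ for all $\lambda>1$. Comparing two
positive fixed points at their largest co-ordinate ratio shows that they
coincide. For $\eps>0$, the Jacobian of $\Phi$ at the fixed point is
nonnegative and maps $(x,y)$ to at most $(x-\eps,y-\eps)$. So its spectral
radius is below one, and the implicit function theorem applies.

The first equation can be written
$q=\eps(1-q)+\beta r(1-q)/(\Delta+1-qr)$. Its right side decreases in $q$
and increases in $r$. So $f_\beta$ is well defined, continuous and
increasing, and the iteration increases to a solution.

Let $\eps=0$ and $v=\Delta+1-qr$. A nonzero solution is positive, and then
\[
\alpha\beta=\frac{v^2}{(1-q)(1-r)}
\ge\frac{(1+\Delta)^2(1-qr)^2}{(1-q)(1-r)}>(1+\Delta)^2.
\]
Conversely, if $\alpha\beta>(1+\Delta)^2$, then $\Phi$ strictly increases a
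small multiple of $(\sqrt\beta,\sqrt\alpha)$. So the largest fixed point is
positive, locally uniformly in the parameters. Continuity follows because
limits of fixed points are fixed points.

The largest solution increases as $\Delta\downarrow0$. If $qr$ has a limit
below one, then $v$ stays bounded below, so $q$ and $r$ both stay away from
one. We always have $q/\beta+r/\alpha=(q+r-2qr)/v\le1$. So the limit $(1,1)$
requires $1/\alpha+1/\beta\le1$. If that inequality holds, then
$\alpha\beta\ge4$ and the limit is positive. A limit in $(0,1)^2$ would give
\[
\frac1\alpha+\frac1\beta-1=\frac{(q-r)^2+qr(1-q)(1-r)}{qr(1-qr)}>0,
\]
a contradiction.
\end{proof}

The next lemma uses the principle that concentration of quadratic forms
suffices for Marchenko--Pastur behavior \cite{BZ}.

\begin{lemma}\label{lem:step}
In Case I, let $I\subseteq[n]$ with $|I|\ge cn$. Let $w_j=(a_j,\hat a_j)$ be
an $r$-isotropic family, independent of the vectors $u_k$, side information,
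sampling and noise of the co-ordinates in $I$. Then the family
$(u_k,\hat u_k)_{k\in I}$ defined by \eqref{eq:ridge} is
$f_\beta(r)$-isotropic.
\end{lemma}

\begin{proof}
Put $q=f_\beta(r)$. Fix $k\in I$ and $\|B\|\le1$, and ignore the truncation
of $\hat u_k$ until Step 4. All estimates are uniform in $B$.

\emph{Step 1: reduction to a resolvent.} Let
$S=d^{-1}\sum_{j\in\partial k}w_jw_j^\top$, with $d\times d$ blocks $S_{ab}$.
Put $h_0=\tau(1+\eps)$, $K=(h_0I+S_{22})^{-1}$ and $G=KS_{21}$. Given the
$w_j$ and $\partial k$, the vector $\hat u_k$ is $(G+\tau\eps K)u_k$ plus an
independent centered Gaussian with covariance
$\Delta K+(\tau^2\eps-\Delta h_0)K^2$. So $x_k=(u_k,\hat u_k)$ is
conditionally Gaussian, and the blocks of its covariance $\Xi$ are
polynomials of degree at most two in $G,G^\top,K$.

We have $\|K\|\le1/h_0$ and $\|G\|^2\le\|S_{11}\|/h_0$. Moreover $S_{11}$ is
a Wishart matrix, whose norm has bounded moments. Hence
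$x_k^\top Bx_k=\tr(B\Xi)+o_P(d)$.

For $h\ge1$ let $T=(\operatorname{diag}(hI,h_0I)+S)^{-1}$. Block inversion
gives
\[
\|hT_{11}-I\|\le\|S_{11}\|/h,\qquad T_{21}=-GT_{11},\qquad
T_{22}=K+GT_{11}G^\top .
\]
Replace $G$ by $-hT_{21}$ and $K$ by $T_{22}$. This changes $\tr(B\Xi)/d$ by
at most a polynomial in $\|S_{11}\|$ divided by $h$. What remains is a
constant plus a bounded number of terms $F(S)$ of the form $\tr(B_1T)/d$ or
$\tr(B_1TB_2T)/d$. The matrices $B_i$ are deterministic, with norms bounded
in terms of $h$. We will let $h\to\infty$ last.

\emph{Step 2: Gaussian replacement.} Condition on the $w_j$. Adding
$ww^\top/d$ to $S$ changes $T$ by $-Tww^\top T/(d+w^\top Tw)$, which has rank
at most one and bounded norm. So it changes $F$ by $O(1/d)$. By the
Efron--Stein inequality, $F(S)$ has variance $O(pN/d^2)\to0$.

Further, $d$ times this change is a continuous function of a bounded number
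of forms $w^\top Mw/d$, where the matrices $M$ depend on $S$ and have bounded
norm. Take $w$ to be a uniformly chosen $w_j$, or a Gaussian
$g\sim N(0,\Sigma_r)$, independently of $S$. In both cases each form equals
$\tr(M\Sigma_r)/d+o_P(1)$, by \eqref{eq:iso} in the first case. So the two
expected changes differ by $o_P(1/d)$, uniformly in $S$.

Now interpolate. Independently for each $j$, include $w_j$ in $S$ with
probability $tp$, a fresh Gaussian with probability $(1-t)p$, and nothing
otherwise. If $S^{-j}$ omits the contribution of $j$, then
\[
\frac{\partial}{\partial t}\E F(S)=p\sum_j\E\big[F(S^{-j}+w_jw_j^\top/d)
-F(S^{-j}+gg^\top/d)\big].
\]
Replacing $S^{-j}$ by $S$ costs $O(p/d)$ in each term. So the derivative is
$pN\cdot o_P(1/d)=o_P(1)$. Thus $F(S)$ is within $o_P(1)$ of its mean for
independent Gaussian $w_j$.

\emph{Step 3: the Gaussian value.} For Gaussian $w_j$, the vector
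$a_j-\hat a_j\sim N(0,(1-r)I)$ is independent of $\hat a_j\sim N(0,rI)$. So
$y_{kj}=\langle u_k,\hat a_j\rangle/\sqrt d$ plus errors of variance $\tau$,
uncorrelated with $u_k$ and with each other. Then \eqref{eq:ridge} is the
best linear estimator given the $\hat a_j$, and its error covariance is
$\tau K$. Hence $\E\Xi$ has upper left block $I$, and its other blocks equal
$I-\tau\E K$. By rotation invariance $\E K$ is a multiple of $I$. By the
Marchenko--Pastur law, $\tau\E\tr K/d$ tends to the positive solution $x$ of
\[
1/x=1+\eps+\beta r/(\tau+rx),
\]
which is $x=1-q$. Together, Steps 1--3 give
$x_k^\top Bx_k=\tr(B\Sigma_q)+o_P(d)$, conditionally on the $w_j$.

\emph{Step 4: the supremum over $B$.} In particular $|\hat u_k|^2/d\to q$,
so the truncation acts with vanishing probability. After truncation
$\E[|x_k|^4\mid w]\le Cd^2$. The convergence above therefore holds in
conditional mean, uniformly in $B$.

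Given the $w_j$, the $x_k$ with $k\in I$ are independent and identically
distributed. By symmetrization and contraction \cite{LT}, the expected
supremum over $B$ of the deviation of the average in \eqref{eq:iso} from its
conditional mean is at most
\[
\frac{C}{|I|d}\,\E\Big\|\sum_{k\in I}\zeta_k(x_kx_k^\top-\Sigma_q)\Big\|_*
\le\frac{C\sqrt{2d}\,\sqrt{|I|}\,d}{|I|d}=O(\sqrt{d/n}),
\]
where the $\zeta_k$ are independent random signs. This tends to zero because
$d=o(n)$.
\end{proof}

The last lemma combines the heat flow method of \cite{CLL} with an entropy
contraction argument from \cite{CCSW}.

\begin{lemma}\label{lem:sphere}
Let $v,\omega$ be uniform on the unit sphere of $\R^d$, $d\ge3$, with $v$
independent of the pair $(\omega,\mc C)$. Let
$y=\sqrt{ds}\,\langle v,\omega\rangle+\sqrt\Delta\,W$, with $W$ an
independent standard Gaussian. Then, with $s'=sd/(d-2)$,
\[
I(y;\mc C\mid v)\le\frac1{d-1}\cdot\frac{s'}{s'+\Delta}\,I(\omega;\mc C).
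\]
\end{lemma}

\begin{proof}
Let $f$ be the density of $\omega$ given $\mc C$, and $f_v$ its average over
the rotations fixing $v$. Then $\int f_v\log f_v$ is the divergence of the
posterior law of $\langle v,\omega\rangle$ from its prior law. For smooth
$f$, the gradient of $f_v$ is parallel to the unit tangent field $e_v$
pointing toward $v$. By Cauchy--Schwarz,
\[
\int\frac{|\nabla f_v|^2}{f_v}\le\int\frac{\langle\nabla f,e_v\rangle^2}f .
\]
At each point $e_v$ is uniform on the unit sphere of the tangent space. So
the average of the right side over $v$ is $(d-1)^{-1}\int|\nabla f|^2/f$. The
heat flow commutes with $f\mapsto f_v$, and entropy is the time integral of
Fisher information along the flow. Hence
$\E_v\int f_v\log f_v\le(d-1)^{-1}\int f\log f$.

By the Bakry--\'Emery criterion on the sphere \cite{BGL}, the prior law of
$\sqrt{ds}\,\langle v,\omega\rangle$ satisfies a logarithmic Sobolev
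inequality: relative entropy is at most $s'/2$ times relative Fisher
information. After convolution with $N(0,t)$, this holds with $s'+t$ in place
of $s'$. Let $D(t)$ be the divergence between the posterior and prior laws,
both convolved with $N(0,t)$. De Bruijn's identity gives
$D'(t)\le-D(t)/(s'+t)$, so $D(\Delta)\le D(0)\,s'/(s'+\Delta)$. Averaging
over $v$ and $\mc C$ completes the proof.
\end{proof}

\end{document}
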